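\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}

\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dir}{\mathbf{e}}
\newcommand{\target}{\beta_n^{E\cdot j}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Uniformly Valid Selective Inference for Moderated Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When effect moderators are chosen by a randomized lasso, inference on them must account for the choice. The main theorem of Bakshi, Dempsey and Panigrahi states that a pivot built for Gaussian data gives asymptotically exact conditional coverage, uniformly over a nonparametric class, even if the selection probability vanishes. Their proof combines Stein's method, third-derivative bounds and large deviations. We give a proof of little more than a page. It factors the selection weight into an exponential tilt and a bounded log-concave function, after which ordinary weak convergence suffices. One hypothesis has to be amended: a counterexample shows that the printed condition on the linearization remainder is too weak, and we restate it on the scale that the argument needs. For convex losses with bounded Lipschitz Hessians, including the least-squares criterion used for effect moderation, we prove the conclusion with no condition on the remainders.
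\end{abstract}

\section{Introduction}
\label{sec:intro}

A moderation analysis asks which features of an individual, or of their context, change the effect of a treatment. A mobile-health trial may record dozens of candidates. It is then natural to select a set $\widehat E$ of them by the lasso and to report an interval for each selected coefficient. Following \citet{lee}, and \citet{zhao} for effect modification, one asks that these intervals cover their targets conditionally on $\{\widehat E=E\}$.

\citet{bdp}, henceforth BDP, add Gaussian noise to the lasso objective and apply to general M-estimators the pivot that \citet{pft} derived for normal data. Their main result, Theorem~4.2, says that the conditional coverage tends uniformly to $1-\alpha$. The parameters may be of size $r_n/\sqrt n$ with $r_n=o(n^{1/6})$, so the selection probability may be as small as $e^{-Cr_n^2}$. This is the source of the difficulty: a normal approximation is useful only if its error is smaller still. Supplement~D of BDP treats this in three theorems, four lemmas and seven propositions. It imports a Stein bound from \citet{carving}, differentiates the pivot and the selection weight three times, estimates the normalizing constant by Mills' ratio, and applies Varadhan's lemma. Bounded and divergent $r_n$ are handled separately.

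We remove the small probability before making any approximation. Around the mode $m$ of the Gaussian selective density, the selection weight equals a constant, times $e^{m^\top u}$, times a log-concave function $g$ with $e^{-C\|u\|^2}\le g(u)\le1$. The constant cancels from every conditional probability. The exponential only recenters the data. What remains is a weak limit with a bounded weight. No derivative of the pivot, rate of normal approximation or division into cases is needed, and we use no result of BDP.

Our Theorem~\ref{thm:main} has the conclusion, uniformity and range of $r_n$ of the original. Its condition on the linearization remainder is stronger than the printed one. Some strengthening is unavoidable, because the printed statement is false: Proposition~\ref{prop:counter} satisfies its hypotheses and has coverage tending to zero. Theorem~\ref{thm:smooth} shows that nothing is lost for regular losses. For these, which include the weighted and centered least-squares (WCLS) criterion of BDP, the original conclusion follows from the moment condition alone.

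The tools are classical. Exponential tilting goes back to \citet{cramer}, and the mode plays the part of the dominating point of \citet{ney}. The closest earlier argument is that of \citet{ek}, who tilt at the Gaussian dominating point of a convex set in the same $o(n^{1/6})$ range. For a set, the factor left after tilting has vanishing mean, and they need Berry--Esseen or coupling estimates to control it. Our observation is that Gaussian randomization confines this factor to a compact family of positive functions.

Within selective inference, \citet{trtw} pass to the limit through a master statistic when selection is not rare. \citet{tt} use a Lindeberg argument, which covers rare events when the noise is heavy-tailed, and \citet{winners} use a Lindeberg argument for inference on winners. \citet{wph} treat the analogue of the BDP pivot for quantile regression. \citet{ppw} obtain a simple theory for different intervals, with selection probabilities bounded away from zero. Table~\ref{tab:comparison} compares the arguments closest to ours.

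\begin{table}[ht]
\centering\small
\begin{tabular}{lccl}
\toprule
 & Rare selection, & No derivatives & Main tool\\
 & Gaussian noise & of the pivot & \\
\midrule
\citet{tt} & $\times$ & $\times$ & Lindeberg's method\\
\citet{carving}; BDP & $\checkmark$ & $\times$ & Stein's method\\
\citet{ppw} & $\times$ & $\checkmark$ & Berry--Esseen bound\\
This paper & $\checkmark$ & $\checkmark$ & Tilting at the mode\\
\bottomrule
\end{tabular}
\caption{Proofs of asymptotic validity after randomized selection.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations and framework}
This section restates the construction of BDP. Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ from $\mathbb F_n$, and let the loss $\psi_i(b)=\psi(X_ib;Y_i)$ be twice continuously differentiable in $b\in\R^p$. For WCLS, $\psi_i(b)=\frac12\|Y_i-X_ib\|^2$, where $X_i$ and $Y_i$ stack the weighted and centered observations of individual $i$. We write $\phi$ for the standard normal density in any dimension, $\Phi$ for the standard normal distribution function, and $\phi_\Omega$ for the $\mathcal N(0,\Omega)$ density. Constants $c,C>0$ may change from line to line and depend on neither $n$ nor $\mathbb F_n$.

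\subsection{Randomized lasso and master statistics}

With $W\sim\mathcal N(0,\Omega)$ independent of the data, the randomized lasso $\widehat\beta$ minimizes
\[
n^{-1/2}\sum_{i=1}^n\psi_i(b)+\lambda\|b\|_1-W^\top b .
\]
Let $\widehat E$ be its support and $\widehat S$ the subgradient of the $\ell_1$-norm at the solution. Fix a set $E$ of size $q$, with complement $E'$, and an index $j\in E$. Put
\[
v_\lambda=\sqrt n\,\widehat\beta_E,\qquad
D(v)=n^{-1/2}\sum_{i=1}^n\nabla\psi_i\bigl(v/\sqrt n,\,0_{E'}\bigr)\in\R^p\quad(v\in\R^q).
\]
On $\{\widehat E=E\}$ the Karush--Kuhn--Tucker (K.K.T.) conditions read
\begin{equation}\label{eq:kkt}
D(v_\lambda)+\lambda\widehat S=W .
\end{equation}

Let $\widehat v/\sqrt n$ and $v_*/\sqrt n$ minimize the empirical and the population risk in the model $E$. The target $\target$ is the $j$th coordinate of $v_*/\sqrt n$. With $D'$ the Jacobian matrix of $D$, define
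\[
H_E=\Ee D'(v_*),\qquad K=\mathrm{Cov}\,D(v_*),\qquad
\Sigma=H_{E,E}^{-1}K_{E,E}H_{E,E}^{-1},\qquad \sigma^2=\Sigma_{j,j},
\]
where $H_{E,E}$ consists of the rows of $H_E$ indexed by $E$. The standardized score is
\[
\zeta_n=K^{-1/2}\{D(v_*)-\Ee D(v_*)\}=n^{-1/2}\sum_{i=1}^n a_i ,
\]
where the $a_i$ are i.i.d.\ with mean zero and identity covariance.

For $s\in\R^p$ put $u=-H_{E,E}^{-1}s_E$ and define the linear map $M=(M_1,M_2)$ by
\[
M_1s=u_j,\qquad
M_2s=\bigl((u-\sigma^{-2}\Sigma_{E,j}u_j)_{E\setminus j},\ \ s_{E'}-K_{E',E}K_{E,E}^{-1}s_E\bigr).
\]
It is invertible, since $Ms$ determines $u$, then $s_E$, then $s_{E'}$. If $s$ has covariance $K$, then $M_2s$ consists of regression residuals uncorrelated with $u_j$. Hence
\begin{equation}\label{eq:orth}
M_1KM_1^\top=\sigma^2,\qquad M_2KM_1^\top=0 .
\end{equation}
The master statistics of BDP are $(x,y)=MN$, where $N=D(\widehat v)-H_E\widehat v$. Thus $x=\widehat v_j$ estimates $\sqrt n\target$, and $y$ is a nuisance statistic.

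Let $\mu$ be a deterministic centering with $M_1\mu=\sqrt n\target$; BDP take $M_2\mu=\Ee y$. Set
\[
\Upsilon_n=K^{-1/2}(N-\mu)=\zeta_n+\Delta_n .
\]
This defines the linearization remainder $\Delta_n$. In the notation of BDP, $M^{-1}=[P_1\ P_2]$ and $R_{n,1}=MK^{1/2}\Delta_n$.

\subsection{Conditioning event and pivot}

Fix a value $S$ of the subgradient. BDP write $\mathrm{Diag}(S_E)v_\lambda=Q\widehat U+\widehat V$, where $Q\ne0$ is deterministic, $\widehat U$ is a scalar, and $\widehat V$ lies in a hyperplane complementary to $Q$. The choice of $Q$ will not matter. They condition on
\[
\mathcal C=\{\widehat E=E,\ \widehat S=S,\ \widehat V=V\}.
\]
This event confines $v_\lambda$ to the segment or half-line
\[
J=\{\mathrm{Diag}(S_E)(V+Qt):\ t\in\R,\ V+Qt>0\},
\]
which we take to be nonempty. Integrals over $J$ are with respect to length. The selection weight, up to a constant factor, and the pivot are
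\begin{align*}
F^\circ(x,y)&=\int_J\phi_\Omega\bigl(M^{-1}(x,y)+H_Ev+\lambda S\bigr)\,dv,\\
P(\beta)&=\frac{\int_{-\infty}^{x}\phi\bigl((s-\sqrt n\beta)/\sigma\bigr)F^\circ(s,y)\,ds}
{\int_{-\infty}^{\infty}\phi\bigl((s-\sqrt n\beta)/\sigma\bigr)F^\circ(s,y)\,ds}.
\end{align*}
The confidence interval is $\widehat C=\{\beta:\alpha/2\le P(\beta)\le1-\alpha/2\}$.

In standardized coordinates we have $F^\circ(x,y)=F(\Upsilon_n)$, where
\begin{equation}\label{eq:F}
F(z)=\int_J\phi_\Omega\bigl(\mu+K^{1/2}z+H_Ev+\lambda S\bigr)\,dv .
\end{equation}
Let $\dir=K^{1/2}M_1^\top/\sigma$. By \eqref{eq:orth}, $\dir$ is a unit vector, and moving $\Upsilon_n$ by $s\dir$ moves $x$ by $\sigma s$ and leaves $y$ fixed. Also $\dir^\top\Upsilon_n=(x-\sqrt n\target)/\sigma$. Therefore
\begin{equation}\label{eq:Pi}
P(\target)=\Pi_F(\Upsilon_n),\qquad\text{where}\quad
\Pi_g(z)=\frac{\int_{-\infty}^0(\phi g)(z+s\dir)\,ds}{\int_{-\infty}^{\infty}(\phi g)(z+s\dir)\,ds}
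\end{equation}
for any positive, bounded, continuous $g$. Suppose that $Z$ has density proportional to $\phi g$. Then $\Pi_g(Z)$ is the probability integral transform of $\dir^\top Z$ given the part of $Z$ orthogonal to $\dir$, so
\begin{equation}\label{eq:pit}
\Pi_g(Z)\sim\mathrm{Unif}(0,1).
\end{equation}

\section{Uniform validity of the pivot}
\label{sec:main}

This section states the theorem and the three steps of its proof. The proofs are in Supplement~\ref{app:main}.

\subsection{Assumptions and main result}

Let $\mathcal F_n$ be a collection of distributions. Throughout, $p$, $\lambda$ and $\Omega\succ0$ are fixed. BDP treat $K$, $K^{-1}$, $H_E$ and $H_{E,E}^{-1}$ as constants; we ask only that they be uniformly bounded. The parameters may grow, subject to
\begin{equation}\label{eq:growth}
\|\mu\|\le Cr_n,\qquad \mathrm{dist}(0,J)\le Cr_n,\qquad 1\le r_n=o(n^{1/6}).
\end{equation}
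The bound on $\mu$ is the growth condition of BDP. The bound on $J$ is automatic for a fixed conditioning event.

\begin{assumption}\label{a:score}
There are $c_0,C_0>0$ such that $\Ee\, e^{c_0\|a_1\|}\le C_0$ for all large $n$ and all $\mathbb F_n\in\mathcal F_n$.
\end{assumption}

\begin{assumption}\label{a:density}
On $\{\widehat E=E,\widehat S_E=S_E\}$, let $\widetilde W=N+H_Ev_\lambda+\lambda\widehat S$ be the linearization of \eqref{eq:kkt}. Given $\Upsilon_n=z$, its law restricted to this event has a density $q_n(\cdot\mid z)$, and
\[
G_n(z)=\int_Jq_n\bigl(\mu+K^{1/2}z+H_Ev+\lambda S\mid z\bigr)\,dv
\]
satisfies $\sup_z|G_n(z)/F(z)-1|\to0$, uniformly over $\mathcal F_n$.
\end{assumption}

\begin{assumption}\label{a:rem}
For every $\epsilon>0$,
$\ \lim_n\sup_{\mathbb F_n\in\mathcal F_n}r_n^{-2}\log\Pp\bigl[\|\Delta_n\|>\epsilon/r_n\bigr]=-\infty$.
\end{assumption}

Assumption~\ref{a:score} is weaker than the sub-Gaussian Assumption~4 of BDP. Assumption~\ref{a:density} is their Assumption~5. They do not display the conditioning in $q_n$, but their proof uses $q_n$ as this conditional density.

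For bounded $r_n$, Assumption~\ref{a:rem} says only that $R_{n,1}=o_p(1)$ uniformly, which is the asymptotic linearity on which BDP also rely. For divergent $r_n$ it replaces their Assumption~6, which reads
\begin{equation}\label{eq:printed}
\lim_n\sup_{\mathbb F_n\in\mathcal F_n}r_n^{-2}\log\Pp\bigl[\|\Delta_n\|>\epsilon\, r_n\bigr]=-\infty
\qquad\text{for every }\epsilon>0 .
\end{equation}
BDP use \eqref{eq:printed} to replace $F(\zeta_n+\Delta_n)$ by $F(\zeta_n)$. But $\log F$ can have slope of order $r_n$, so that step calls for a remainder of size $o(1/r_n)$. We return to this point in Section~\ref{sec:rem}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:score}, \ref{a:density} and \ref{a:rem},
\begin{equation}\label{eq:coverage}
\lim_n\sup_{\mathbb F_n\in\mathcal F_n}\Bigl|\Pp\bigl[\target\in\widehat C\bigm|\mathcal C\bigr]-(1-\alpha)\Bigr|=0 .
\end{equation}
\end{theorem}

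As in BDP, conditioning on the continuous variables in $\mathcal C$ is defined by Bayes' formula for densities.

\subsection{Main steps of the proof}

It suffices to prove \eqref{eq:coverage} along an arbitrary sequence $\mathbb F_n\in\mathcal F_n$, which we now fix. We suppress the dependence of $F$ and $J$ on $n$, and put $\ell=\min\{1,\mathrm{length}(J)\}$.

\subsubsection{Step 1: Factoring the weight at the mode}

\begin{lemma}\label{lem:weight}
For all $z$,
\begin{equation}\label{eq:crude}
\ell\, e^{-C(r_n^2+\|z\|^2)}\le F(z)\le C\ell .
\end{equation}
Let $m_n$ maximize $\phi F$. Then $\|m_n\|\le Cr_n$, and
\begin{equation}\label{eq:factor}
F(m_n+u)=F(m_n)\,e^{m_n^\top u}g_n(u),
\end{equation}
where $g_n$ is log-concave and $e^{-C\|u\|^2}\le g_n(u)\le1$.
\end{lemma}

\subsubsection{Step 2: Tilting the master statistics}

The exponential factor in \eqref{eq:factor} moves the center of $\Upsilon_n$ to $m_n$ and, in the limit, does nothing else.

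\begin{lemma}\label{lem:tilt}
Under Assumptions \ref{a:score} and \ref{a:rem}, there are events $B_n$ with $e^{Cr_n^2}\,\Pp[B_n^c]\to0$ for every $C$, such that the measures defined by
\[
\int f\,d\nu_n=\Ee\Bigl[e^{m_n^\top\Upsilon_n-\|m_n\|^2/2}f(\Upsilon_n-m_n)\one_{B_n}\Bigr]
\]
converge weakly to $\mathcal N(0,I_p)$.
\end{lemma}

\subsubsection{Step 3: Passing to the limit}

The functions $g_n$ lie in a compact family, and \eqref{eq:pit} holds for each of their limit points. This gives the limit law of the pivot under the weight $F$.

\begin{proposition}\label{prop:limit}
Under Assumptions \ref{a:score} and \ref{a:rem}, for every continuous $h:[0,1]\to\R$,
\[
\frac{\Ee\bigl[F(\Upsilon_n)\,h(\Pi_F(\Upsilon_n))\bigr]}{\Ee F(\Upsilon_n)}\longrightarrow\int_0^1h(s)\,ds .
\]
\end{proposition}

Assumption~\ref{a:density} serves only to identify this weighted law with the conditional law.

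\section{Conditions on the remainders}
\label{sec:rem}

The two results of this section are not needed for Theorem~\ref{thm:main}. They explain how it relates to the printed statement, and are proved in Supplement~\ref{app:rem}.

\subsection{Smooth convex losses}

\begin{theorem}\label{thm:smooth}
Suppose that, almost surely, $\psi_i$ is convex and
\[
\|\nabla^2\psi_i(b)\|\le C,\qquad \|\nabla^2\psi_i(b)-\nabla^2\psi_i(b')\|\le C\|b-b'\|\qquad\text{for all }b,b' .
\]
Let \eqref{eq:growth} hold with $\mu=\Ee D(v_*)-H_Ev_*$. Then Assumption~\ref{a:score} alone implies \eqref{eq:coverage}.
\end{theorem}

This covers the logistic loss with bounded covariates. It also covers WCLS with bounded features and with treatment probabilities bounded away from $0$ and $1$.

The choice of $\mu$ is no restriction. The proof shows that $\Delta_n=o_p(1)$ for this choice without using the bound on $\mu$. Any centering with $\Delta_n=O_p(r_n)$, such as that of BDP, therefore differs from it by $O(r_n)$ and gives the same growth condition. So for these losses the theorem of BDP holds as printed, and their Assumptions~5 and~6 are not needed beyond this identification.

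\subsection{A counterexample under the printed condition}

\begin{proposition}\label{prop:counter}
Let $p=2$ and $r_n=n^{1/7}$. There are a smooth, strictly convex loss and distributions $\mathbb F_n$, for large odd $n$, with the following properties.
\begin{enumerate}
\item $K=\Omega=I_2$, $H_E=(1,0)^\top$, \eqref{eq:growth} holds, and the centered score has a fixed sub-Gaussian law.
\item $\widetilde W=W$, so that $G_n=F$.
\item $\Delta_n=o_p(1)$, and \eqref{eq:printed} holds.
\item $\Pp[\target\in\widehat C\mid\mathcal C]\to0$.
\end{enumerate}
\end{proposition}

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses little about the lasso. It needs the weight to be a Gaussian density integrated over a convex set that comes within $O(r_n)$ of the origin. For this reason segments and half-lines, and rare and common selection events, are treated together. The restriction $r_n=o(n^{1/6})$ enters that proof once, through the cubic term of a cumulant generating function.

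The price of compactness is that we obtain no rate of convergence. As in BDP, $p$ is fixed and the pivot uses the population matrices $H_E$ and $K$. The scale $1/r_n$ in Assumption~\ref{a:rem} is sharp for Proposition~\ref{prop:limit}, by Remark~\ref{rem:sharp} below. We do not know whether an argument that uses more than the size of $\Delta_n$ could relax it in Theorem~\ref{thm:main} for general losses.

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proofs of results in Section~\ref{sec:main}}
\label{app:main}

We use four textbook facts.
\begin{enumerate}
\item[(F1)] Integrating a log-concave function over some of its variables gives a log-concave function \citep{prekopa}.
\item[(F2)] Finite measures on $\R^p$ whose Laplace transforms converge everywhere to $e^{\|s\|^2/2}$ converge weakly to $\mathcal N(0,I_p)$ (\citealp{curtiss}, with the Cram\'er--Wold device).
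\item[(F3)] A pointwise bounded sequence of concave functions on $\R^p$ has a locally uniformly convergent subsequence \citep[Theorem~10.9]{rock}.
\item[(F4)] Suppose that $\nu_n\to\nu$ weakly, that the $f_n$ are uniformly bounded, and that $f_n(u_n)\to f(u)$ whenever $u_n\to u$. Then $\int f_n\,d\nu_n\to\int f\,d\nu$ \citep[Theorem~18.11]{vdv}.
\end{enumerate}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\Upsilon_n=z$, and on $\{\widehat E=E,\widehat S_E=S_E\}$, the map $(v_\lambda,\widehat S_{E'})\mapsto\widetilde W$ is affine. Its Jacobian $\lambda^{p-q}|\det H_{E,E}|$ does not depend on $z$. Integrating along $J$ shows that the density of $(\widehat V,\widehat S_{E'})$ at $(V,S_{E'})$ is a constant multiple of $G_n(z)$.

By Bayes' formula, conditioning on $\mathcal C$ therefore reweights the law of $\Upsilon_n$ by $G_n$. By Assumption~\ref{a:density}, using $F$ in place of $G_n$ changes every probability by $o(1)$. Now \eqref{eq:Pi} and Proposition~\ref{prop:limit} show that the conditional law of $P(\target)$ tends to $\mathrm{Unif}(0,1)$. Hence the conditional probability of $[\alpha/2,1-\alpha/2]$ tends to $1-\alpha$.
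\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
It suffices to show that every subsequence has a further subsequence with the stated limit. By Lemma~\ref{lem:weight} and (F3), applied to $\log g_n$, we may assume that $g_n\to g$ locally uniformly, where $g$ is continuous and $0<g\le1$. If $u_n\to u$, then $g_n(u_n)\to g(u)$, and dominated convergence in \eqref{eq:Pi} gives $\Pi_{g_n}(u_n)\to\Pi_g(u)$.

Put $\rho_n=F(m_n)e^{-\|m_n\|^2/2}$. By \eqref{eq:factor}, $(\phi F)(m_n+u)=\rho_n(\phi g_n)(u)$, so $\Pi_F(m_n+u)=\Pi_{g_n}(u)$. Since $m_n$ is the mode, $\rho_n\ge F(0)$, and so $F\le e^{Cr_n^2}\rho_n$ by \eqref{eq:crude}. Using \eqref{eq:factor} on $B_n$ and this bound on $B_n^c$, we get
\[
\rho_n^{-1}\,\Ee\bigl[F(\Upsilon_n)h(\Pi_F(\Upsilon_n))\bigr]
=\int g_n\,h(\Pi_{g_n})\,d\nu_n+O\bigl(e^{Cr_n^2}\,\Pp[B_n^c]\bigr).
\]
By Lemma~\ref{lem:tilt}, (F4) and \eqref{eq:pit}, the right side tends to
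\[
\int_{\R^p}\phi\, g\,h(\Pi_g)=\Bigl(\int_{\R^p}\phi\, g\Bigr)\int_0^1h .
\]
Divide by the same limit for $h=1$, which is positive.
\end{proof}

\subsection{Supporting results}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
The integrand in \eqref{eq:F} is bounded. So is its integral along any line, because $\|H_Ev\|\ge c\|v\|$. Hence $F\le C\ell$. By \eqref{eq:growth}, $J$ contains a segment of length $\ell$ within $Cr_n$ of the origin, and integrating over it gives the lower bound in \eqref{eq:crude}.

As $F$ is smooth, positive and bounded, $\phi F$ has a maximizer $m_n$. It satisfies
\[
\nabla\log F(m_n)=m_n,\qquad e^{\|m_n\|^2/2}\le F(m_n)/F(0)\le e^{Cr_n^2}.
\]
Define $g_n$ by \eqref{eq:factor}. Then $\log g_n$ and its gradient vanish at $0$. By (F1), $\log g_n$ is concave, so $g_n\le1$.

Expanding the square in $\phi_\Omega$ shows that $g_n(u)\exp\{\frac12\|\Omega^{-1/2}K^{1/2}u\|^2\}$ is a positive mixture of exponentials of linear functions of $u$. Its logarithm is convex by H\"older's inequality, and vanishes at $0$ together with its gradient. It is therefore nonnegative, which gives $g_n(u)\ge e^{-C\|u\|^2}$.
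\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
By Assumption~\ref{a:rem}, the events $B_n=\{r_n\|\Delta_n\|\le\epsilon_n\}$ satisfy the stated probability bound if $\epsilon_n\to0$ slowly enough.

By Assumption~\ref{a:score} and Taylor's theorem, $\log\Ee\, e^{s^\top a_1}=\|s\|^2/2+O(\|s\|^3)$ for small $s$, uniformly in large $n$. So, for any sequence $\theta_n=O(r_n)$,
\[
\log\Ee\, e^{\theta_n^\top\zeta_n}=\tfrac12\|\theta_n\|^2+O(r_n^3/\sqrt n)=\tfrac12\|\theta_n\|^2+o(1).
\]
The Cauchy--Schwarz inequality and the same formula at $2\theta_n$ give
\[
\Ee\bigl[e^{\theta_n^\top\zeta_n}\one_{B_n^c}\bigr]\le e^{\|\theta_n\|^2+o(1)}\,\Pp[B_n^c]^{1/2}\to0 .
\]
On $B_n$ we have $|\theta_n^\top\Delta_n|\le C\epsilon_n$. Therefore
\[
\Ee\bigl[e^{\theta_n^\top\Upsilon_n}\one_{B_n}\bigr]=(1+o(1))\,e^{\|\theta_n\|^2/2}.
\]
Taking $\theta_n=m_n+s$ for fixed $s$ gives $\int e^{s^\top u}\nu_n(du)\to e^{\|s\|^2/2}$, and (F2) applies.
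\end{proof}

\section{Proofs of results in Section~\ref{sec:rem}}
\label{app:rem}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Fix a sequence $\mathbb F_n\in\mathcal F_n$. We first verify Assumption~\ref{a:rem}, and then compare $F$ with the exact likelihood of $\mathcal C$.

\emph{The remainder.} Let $t=(r_nn^{1/6})^{1/2}$, so that $t/r_n\to\infty$ and $t^3/\sqrt n\to0$. Let
\[
B=\bigl\{\|\zeta_n\|\le t,\ \sqrt n\,\|D'(v_*)-H_E\|\le t\bigr\}.
\]
Bernstein's inequality, applied to each coordinate, gives $\Pp[B^c]\le Ce^{-ct^2}$. Let $\mathcal B$ be the ball of radius $\kappa t$ about $v_*$, where $\kappa$ is a large constant. On $B$, uniformly for $v\in\mathcal B$, the Lipschitz bound gives
\begin{equation}\label{eq:taylor}
D'(v)=H_E+O(t/\sqrt n),\qquad D(v)=D(v_*)+H_E(v-v_*)+o(1/t).
\end{equation}
Since $\Ee D_E(v_*)=0$, we have $\|D_E(v_*)\|\le Ct$ on $B$. Also $H_{E,E}\succeq cI_q$. So for large $\kappa$, $(v-v_*)^\top D_E(v)>0$ on the boundary of $\mathcal B$, and convexity puts $\widehat v$ in $\mathcal B$. Using \eqref{eq:taylor} at $\widehat v$, we find that on $B$
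\begin{equation}\label{eq:lin}
\Delta_n=o(1/t),\qquad D(v)=N+H_Ev+o(1/t)\quad\text{uniformly for }v\in\mathcal B .
\end{equation}
This proves Assumption~\ref{a:rem}. The value of $\widehat v$ off $B$ plays no role.

\emph{The likelihood.} By convexity, the K.K.T. conditions characterize the lasso solutions. For almost every $W$ there is at most one solution, because the convex conjugate of the penalized loss is differentiable almost everywhere on its domain. Given the data, we may therefore change variables in \eqref{eq:kkt} from $W$ to $(v_\lambda,\widehat S_{E'})$, as in \citet{harris}. The likelihood of $\mathcal C$ is then a constant multiple of
\[
w_n=\int_J\frac{\det D_E'(v)}{\det H_{E,E}}\;\phi_\Omega\bigl(D(v)+\lambda S\bigr)\,dv .
\]
Replacing $D(v)$ by $N+H_Ev$ turns $w_n$ into $F(\Upsilon_n)$. Note that $v_*=-H_{E,E}^{-1}\mu_E=O(r_n)$. So on $B$, for $v\in\mathcal B$, the arguments of $\phi_\Omega$ in the two integrals are $O(t)$. By \eqref{eq:taylor} and \eqref{eq:lin}, the ratio of the two integrands there is $1+o(1)$ uniformly.

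To bound the rest, let $d$ be a unit vector along $J$ and put $\tau(v)=d^\top(D_E(v)+\lambda S_E)$. Since $0\preceq D_E'\preceq CI_q$, the derivative of $\tau$ in the direction $d$ satisfies
\[
d^\top D'_E(v)\,d\ge c\det D_E'(v)\ge0 .
\]
Also $\phi_\Omega(D(v)+\lambda S)\le Ce^{-c\tau(v)^2}$. A subinterval $J'$ of $J$ thus contributes at most $C\int_{\tau(J')}e^{-cs^2}ds$ to $w_n$. Since the integrand is bounded as well, $w_n\le C\ell$ for all data.

The line through $J$ passes within $O(r_n)=o(t)$ of $v_*$. It therefore leaves $\mathcal B$ at two points $v_*\pm\kappa td+o(t)$. On $B$, \eqref{eq:taylor} gives $\pm\tau\ge t$ at these points if $\kappa$ is large. As $\tau$ is monotone, $J\setminus\mathcal B$ contributes at most $Ce^{-ct^2}$. If $\ell<1$, this set is empty for large $n$. The same bounds hold for $F(\Upsilon_n)$. Altogether,
\[
\Ee|w_n-F(\Upsilon_n)|\le o(1)\,\Ee F(\Upsilon_n)+C\ell e^{-ct^2}.
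\]
Since $\Upsilon_n$ is bounded in probability, \eqref{eq:crude} gives $\Ee F(\Upsilon_n)\ge\ell e^{-Cr_n^2}$. The right side is thus $o(\Ee F(\Upsilon_n))$. So the laws reweighted by $w_n$ and by $F(\Upsilon_n)$ differ by $o(1)$ in total variation, and Proposition~\ref{prop:limit} gives \eqref{eq:coverage}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We give the two coordinates of the score a small correlation, and cancel it in a tiny neighborhood of the target so that $K$ does not record it.

Take $X_i=\Omega=I_2$, $\lambda=1$, $E=\{1\}$ and $S=(1,0)^\top$. Then $\widehat V=0$ and $J=(0,\infty)$. Put $\beta=-n^{-1/2}$ and $\delta=r_n^{-1/2}$. Let $\varepsilon_i$ be uniform on $\{\pm1\}$, let $\varepsilon_i'$ be an independent standard normal variable, and set $Y_i=(n\varepsilon_i,\varepsilon_i')$. Choose a smooth function $k$ that vanishes outside $(-1,1)$ and has $k(0)=1$. Define
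\begin{align*}
\psi(b;Y_i)={}&\tfrac12(b_1-\beta-\varepsilon_i)^2+\tfrac12n^4b_2^2
+\bigl(r_n/\sqrt n+\varepsilon_i'+\delta\varepsilon_i\bigr)b_2\\
&-\delta\varepsilon_i\,k\bigl(n(b_1-\beta)\bigr)\,n^{-3}\sin(n^3b_2).
\end{align*}
Since $Y_i$ determines $n$, this is a single loss function. Its Hessian has diagonal entries $1+O(1/n)$ and $n^4+O(n^3)$, and off-diagonal entry $O(n)$. It is therefore strictly convex for large $n$.

With $\xi=n^{-1/2}\sum_i\varepsilon_i$ and $\xi'=n^{-1/2}\sum_i\varepsilon_i'$, we have
\[
D(v)=\Bigl(v+1-\xi,\ \ r_n+\xi'+\delta\xi\bigl\{1-k(\sqrt n(v+1))\bigr\}\Bigr).
\]
Hence $v_*=-1$, $\widehat v=\xi-1$, $a_i=(-\varepsilon_i,\varepsilon_i')$, $K=I_2$ and $H_E=(1,0)^\top$. As $n$ is odd, $\sqrt n|\xi|\ge1$. So the term in $k$ vanishes at $\widehat v$, and it also vanishes on $J$. It follows that $\widetilde W=W$ and
\[
N=(1-\xi,\ r_n+\xi'+\delta\xi),\qquad \mu=\Ee N=(1,r_n),\qquad \Delta_n=(0,\delta\xi).
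\]
Thus $\Delta_n=o_p(1)$, and Hoeffding's inequality gives $\Pp[\|\Delta_n\|>\epsilon r_n]\le2e^{-\epsilon^2r_n^3/2}$. This proves the first three claims.

Here $F^\circ(x,y)=\Phi(x-1)\phi(y)$ and $x=\xi-1$. So the pivot at the target is $\Psi(\xi)$, where $\Psi$ is the distribution function with density proportional to $\phi(s)\Phi(s-2)$. Integrating out $\xi'$, we see that conditioning on $\mathcal C$ reweights the law of $\xi$ by
\[
\Phi(\xi-2)\,e^{-(r_n+\delta\xi)^2/4}\ \propto\ \Phi(\xi-2)\,e^{-L_n\xi-\delta^2\xi^2/4},
\qquad L_n=\delta r_n/2\to\infty .
\]
Fix $A>0$. The weight on the right gives $\{\xi\ge-A\}$ mass at most $e^{AL_n}$. By the central limit theorem, it gives $\{-A-2\le\xi\le-A-1\}$ mass at least $c_Ae^{(A+1)L_n}$ for large $n$, with $c_A>0$. Hence $\xi\to-\infty$ and $\Psi(\xi)\to0$ in conditional probability, and the coverage tends to $0$.
\end{proof}

\begin{remark}
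The large Hessian entry $n^4$ appears in neither the pivot nor the assumptions of BDP, and serves only to make the loss convex. Replacing it by $1$ gives a nonconvex example whose whole expected Hessian is $I_2$. Indeed, the last term of the loss changes the lasso objective by at most $n^{-5/2}$, and only where $|b_1-\beta|<1/n$. Moving there from a minimizer with $b_1>0$ costs at least $cn^{-1/2}$, so the selection event is unchanged.
\end{remark}

\begin{remark}\label{rem:sharp}
Keep $F$ and $\zeta_n$ as in the example, but put $\Delta_n=(0,\mathrm{sign}(\xi)/r_n)$. The law of $\xi$ is now reweighted by $\Phi(\xi-2)e^{-\mathrm{sign}(\xi)/2}$, so $\Psi(\xi)$ is not asymptotically uniform. Proposition~\ref{prop:limit} can thus fail for a remainder of size exactly $1/r_n$. We do not claim that this remainder arises from a loss.
\end{remark}

\end{document}
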